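\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem*{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bg}{\boldsymbol{g}}

\title{A short proof of universality in bipartite mean field spin glasses with bounded spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Genovese's universality theorem for the bipartite spin glass with $N+K$ bounded spins: if the i.i.d.\ couplings share their first $m\geq2$ moments with a standard Gaussian and have a finite absolute moment of order $m+1$, then the quenched pressure is within $O((N+K)^{-(m-1)/2})$ of the Gaussian one. We follow Lindeberg's replacement scheme, but compute no Gibbs cumulant. That step is replaced, for all $m$ at once, by one inequality for the partition function at a complex coupling. The factor $m+1$ in the original estimate improves to $2$.
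\end{abstract}

\section*{Introduction}

The limiting free energy of the Sherrington--Kirkpatrick model is the same for all centered i.i.d.\ couplings of unit variance. For bipartite spin glasses \cite{BGG}, Genovese \cite[Theorem 1]{G} proved a quantitative form of this principle: each further moment that the noise shares with a Gaussian gains a factor $(N+K)^{-1/2}$, with an explicit constant. The purpose of this note is to simplify the proof of that theorem.

Two methods are in common use. The first combines interpolation with an approximate integration by parts. It was developed by Guerra and Toninelli \cite{GT}, Talagrand \cite{T}, and Carmona and Hu \cite{CH}, and it is carried to all orders in \cite{G}. The second, brought to spin glasses by Chatterjee \cite{C}, is Lindeberg's replacement of one variable at a time \cite{L}. The simplest proofs we know are of the second kind and treat two matching moments; a recent one for $\pm1$ spins is \cite[Proposition 6.1]{MMP}. Starr and Vermesi \cite{SV} combine replacement with a series in powers of $\tanh$, which is also special to $\pm1$ spins.

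In both methods the work specific to the model is a bound on the derivatives of the pressure in one coupling. These derivatives are cumulants of the Gibbs measure. The first few are calculated explicitly in \cite{CH,C,MMP}, while \cite{G} introduces the cumulant polynomial of general order and states a factorial bound for it.

Here this calculation is removed. We keep Lindeberg's scheme, and observe that the \emph{first} derivative of $\log Z$ is bounded by $2$ on a complex strip, because $\cos 1>1/2$. Cauchy's inequality then bounds all the others. There is no interpolation, approximate integration by parts, cumulant formula or induction on $m$, and the proof is the same for every $m$ and for Ising or bounded soft spins. The use of a zero-free region to control a logarithm is classical, both in statistical mechanics \cite{YL} and in the method of cumulants \cite{DJS}. Our contribution is only to notice that its crudest form gives the whole theorem, with a better constant.

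Section 1 fixes the model. Section 2 states the universality theorem, followed for completeness by the fluctuation estimate and the $L_p$ comparison that accompany it in \cite{G}. Section 3 contains the proofs, and Section 4 discusses their scope.

\section{The Bipartite Model}

The two parties consist of spins $\sigma_1,\dots,\sigma_N$ and $\tau_1,\dots,\tau_K$, with Hamiltonian
\[
H_{N,K}(\bxi;\sigma,\tau)=-\sqrt{\frac{2}{N+K}}\sum_{i=1}^N\sum_{j=1}^K\xi_{ij}\sigma_i\tau_j .
\]
The entries of $\bxi=(\xi_{ij})$ are independent copies of a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. We write $\bg$ for an independent array of i.i.d.\ copies of a standard Gaussian $g$, and $\|X\|_p=(\E|X|^p)^{1/p}$.

The spins are integrated against a finite nonzero positive measure $\rho$ on $[-1,1]^{N+K}$. The counting measure on $\{-1,1\}^{N+K}$ gives the case proved in \cite{G}. Soft spins in $[-L,L]$ are covered by rescaling, which turns $\beta$ into $\beta L^2$.

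Number the pairs $(i,j)$ by $h=1,\dots,NK$, and let $s_h=\sigma_i\tau_j\in[-1,1]$. For $\beta>0$ and $x\in\R^{NK}$ put
\[
\alpha=\frac{N}{N+K},\qquad
\lambda=\beta\sqrt{\frac{2}{N+K}},\qquad
F(x)=\log\int\exp\Big(\sum_h x_hs_h\Big)\,d\rho .
\]
As in the estimates of \cite{G}, $\alpha$ is the ratio at finite size. The pressures of the two models are
\[
A^\xi_{N,K}=\frac{F(\lambda\bxi)}{N+K},\qquad
A^g_{N,K}=\frac{F(\lambda\bg)}{N+K}.
\]
They are integrable, because $|s_h|\leq1$ implies
\begin{equation}\label{eq:lip}
|F(x)-F(x')|\leq\sum_h|x_h-x'_h| .
\end{equation}

\section{Results}

Universality rests on the following property of $F$.

\begin{lemma}
Let $f:\R\to\R$ be obtained from $F$ by fixing all coordinates but one. Then $|f^{(m+1)}(t)|\leq2\,m!$ for every $t\in\R$ and every integer $m\geq0$.
\end{lemma}

\noindent For comparison, differentiating with replicas and bounding each term gives $2^m\,m!$. For large $m$ that is too weak to recover the constant of \cite{G}.

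\begin{theorem}\label{th:main}
Let $m\geq2$ be an integer. Suppose that $\E\xi^k=\E g^k$ for $k=1,\dots,m$ and that $\E|\xi|^{m+1}<\infty$. Then, for all $N,K\geq1$ and $\beta>0$,
\begin{equation}\label{eq:main}
\left|\E A^\xi_{N,K}-\E A^g_{N,K}\right|
\leq 2\,\frac{(\sqrt2\beta)^{m+1}\alpha(1-\alpha)}{(N+K)^{(m-1)/2}}\,\E|\xi|^{m+1}.
\end{equation}
\end{theorem}

\noindent Theorem 1 of \cite{G} is this inequality for $\pm1$ spins, with the larger factor $m+1$ in place of the leading $2$.

To pass from mean values to the random pressures one needs a bound on fluctuations. It comes from the martingale argument of \cite[Lemma 7]{CH}, for which we claim no novelty.

\begin{theorem}\label{th:fluct}
If $p\geq2$ and $\E|\xi|^p<\infty$, then, with $C_p=(4(p-1))^{p/2}$,
\begin{equation}\label{eq:fluct}
\E\left|A^\xi_{N,K}-\E A^\xi_{N,K}\right|^p
\leq C_p\left(\frac{2\beta^2\alpha(1-\alpha)}{N+K}\right)^{p/2}\E|\xi|^p .
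\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\beta$ and a law of $\xi$ as in Theorem \ref{th:main}. For $0<p\leq m+1$,
\[
\E\left|A^\xi_{N,K}-\E A^g_{N,K}\right|^p
+\E\left|A^g_{N,K}-\E A^\xi_{N,K}\right|^p
=O\big((N+K)^{-p/2}\big).
\]
\end{corollary}

\section{Proofs}

\begin{proof}[Proof of the Lemma]
Absorbing the fixed couplings into a finite positive measure $w$, we have $f=\log Z$, where $Z(z)=\int e^{zs}\,dw$ is entire and $|s|\leq1$. Let $z=t+iy$ with $|y|\leq1$. Since $\cos(ys)\geq\cos1>1/2$,
\begin{equation}\label{eq:key}
|Z'(z)|\leq\int e^{ts}\,dw<2\int e^{ts}\cos(ys)\,dw=2\operatorname{Re}Z(z).
\end{equation}
So $Z'/Z$ is holomorphic and bounded by $2$ on the strip $|y|\leq1$, and it equals $f'$ on the real line. Cauchy's inequality on the disc of radius $1$ about $t$ bounds its $m$-th derivative at $t$ by $2\,m!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
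Let $r$ be the even number among $m-1$ and $m$. Then $\|g\|_{m-1}\leq\|g\|_r=\|\xi\|_r\leq\|\xi\|_{m+1}$, and $\|\xi\|_{m+1}\geq\|\xi\|_2=1$. Hence
\[
\E|g|^{m+1}=m\,\E|g|^{m-1}\leq m\,\E|\xi|^{m+1}.
\]
Any $f$ as in the Lemma differs from its Taylor polynomial $P$ of order $m$ at $0$ by at most $2|t|^{m+1}/(m+1)$. By hypothesis $\E P(\lambda\xi)=\E P(\lambda g)$, so
\begin{equation}\label{eq:one}
|\E f(\lambda\xi)-\E f(\lambda g)|
\leq\frac{2\lambda^{m+1}}{m+1}\left(\E|\xi|^{m+1}+\E|g|^{m+1}\right)
\leq2\lambda^{m+1}\E|\xi|^{m+1}.
\end{equation}
Now turn $\bxi$ into $\bg$ one entry at a time. At step $h$ the other entries are independent of $(\xi_h,g_h)$, so we may condition on them and apply \eqref{eq:one}. Adding the $NK$ steps gives
\[
|\E F(\lambda\bxi)-\E F(\lambda\bg)|\leq2NK\lambda^{m+1}\E|\xi|^{m+1}.
\]
Since $NK=\alpha(1-\alpha)(N+K)^2$, division by $N+K$ yields \eqref{eq:main}.
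\end{proof}

\noindent This completes the proof of the main theorem. The rest of the section concerns fluctuations.

\begin{proof}[Proof of Theorem \ref{th:fluct}]
We use Rio's inequality \cite{R}: if $p\geq2$, $X,Y\in L_p$ and $\E[Y|X]=0$, then
\begin{equation}\label{eq:rio}
\|X+Y\|_p^2\leq\|X\|_p^2+(p-1)\|Y\|_p^2 .
\end{equation}
Here is a proof, by differentiation in the manner of \cite{RX}. We may assume $\|X\|_p>0$. The function $G(t)=\E|X+tY|^p$ is convex and $C^2$, with $G'(0)=0$, so $G\geq G(0)>0$. H\"older's inequality gives $G''\leq p(p-1)G^{1-2/p}\|Y\|_p^2$. As $2/p\leq1$,
\[
(G^{2/p})''\leq\frac2p\,G^{2/p-1}G''\leq2(p-1)\|Y\|_p^2 ,
\]
and integrating twice from $0$ gives \eqref{eq:rio}.

Let $\bxi^{(h)}$ be $\bxi$ with its $h$-th entry replaced by an independent copy. Then $F(\lambda\bxi)-\E F(\lambda\bxi)$ is the sum of the martingale differences
\[
\Delta_h=\E\big[F(\lambda\bxi)-F(\lambda\bxi^{(h)})\,\big|\,\xi_1,\dots,\xi_h\big],
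\qquad h=1,\dots,NK .
\]
By \eqref{eq:lip} and Jensen's inequality, $\|\Delta_h\|_p\leq2\lambda\|\xi\|_p$. Applying \eqref{eq:rio} to the successive partial sums, we find
\[
\|F(\lambda\bxi)-\E F(\lambda\bxi)\|_p^2\leq4(p-1)NK\lambda^2\|\xi\|_p^2 .
\]
Divide by $(N+K)^2$ and raise to the power $p/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{th:fluct}, each pressure is within $O((N+K)^{-1/2})$ of its own mean in $L_{m+1}$. By Theorem \ref{th:main}, the two means differ by $O((N+K)^{-1/2})$. The triangle inequality gives the case $p=m+1$, and Jensen's inequality gives all smaller $p$.
\end{proof}

\section{Further Remarks}

We have not optimized the constant. A strip of half-width $a<\pi/2$ replaces the factor $2$ in the Lemma and in \eqref{eq:main} by $1/(a^m\cos a)$, which decays exponentially in $m$ when $a>1$. For $m=2$ and $\pm1$ spins, the explicit third cumulant used in \cite{MMP} is easy to find and gives a better constant. The advantage of \eqref{eq:key} is that it settles all orders and all bounded spins together. It uses only $|s_h|\leq1$, so it applies equally to other graphs, to $p$-spin interactions and to external fields.

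The existence of the thermodynamic limit was left open in \cite{G}. For centered $\pm1$ spins and Gaussian couplings, Chen, Issa and Mourrat \cite[Theorem 1.1]{CIM} have since proved that $\E A^g_{N,K}$ converges when $N,K\to\infty$ and $N/(N+K)$ has a limit in $(0,1)$. For these spins, and $\xi$ as in Theorem \ref{th:main}, Corollary \ref{cor} shows that $A^\xi_{N,K}$ converges in $L_{m+1}$ to the same value.

In \cite{G} the estimate \eqref{eq:fluct} is also stated for $0<p<2$. In that range the case $p=2$ and Jensen's inequality give it with $2^p$ in place of $C_p\E|\xi|^p$. The factor $\E|\xi|^p$ cannot be kept with a constant depending on $p$ alone. To see this, take $\pm1$ spins and $N=K\geq2$, and let $\xi=\pm N$ with probability $1/(2N^2)$ each and $\xi=0$ otherwise. The events that no coupling is nonzero, and that exactly one is, both have probability at least $1/4$. The values of the pressure on them differ by $(2N)^{-1}\log\cosh(\beta\sqrt N)$. So the left side of \eqref{eq:fluct} is at least of order $N^{-p/2}$, while $\E|\xi|^p=N^{p-2}\to0$.

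Finally, we make no claim to the additional statements in Section 4 of \cite{G}, on faster fluctuation rates and on the Hopfield model. In that model one party has Gaussian spins, and \eqref{eq:key} needs bounded ones. For the free energy of the Hopfield model we refer to \cite{Hop}.

\end{document}
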